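# Multipoint Evaluation at Farey Points and Kloosterman Sums in Amortized Square-Root Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are $\Theta(n^2)$ roots of unity of order between $n$ and $2n$, so even optimal multipoint evaluation needs quadratic time to visit them. We show that a large class of sums over these points can be computed faster. Let $F,G\in\mathbb C[x]$ have degree at most $n$ and 1-norm at most $2^\tau$. We give a deterministic algorithm that computes
$$\sum_{a\bar a\equiv 1 \ (\mathrm{mod}\ c)}F(e^{2\pi \mathrm i a/c})\,G(e^{2\pi \mathrm i\bar a/c})$$
for all moduli $n<c\le 2n$, to $L$ bits after the binary point, with $\tilde O(n^{3/2}(L+\tau)^3)$ bit operations. The terms may be weighted by a finite automaton that reads the continued fraction of $a/c$.

For fixed integers $m,m'$, it follows that the Kloosterman sums $S(m,m';c)$ for all $c\le n$ can be computed with $\tilde O(n^{3/2}L^3)$ bit operations. At polylogarithmic precision, the average cost for a prime $p$ thus drops from about $p$ to about $\sqrt p$. We also multiply the matrix of Jacobi symbols with arguments up to $n$ by a vector of $b$-bit integers with $\tilde O(n^{3/2}b)$ bit operations. This speeds up tables of central derivatives for quadratic twists of a fixed elliptic curve. All savings are amortized over the moduli; the method does not accelerate a single sum.

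**Keywords:** approximate arithmetic, multipoint evaluation, certified computation, Farey fractions, Kloosterman sums, Jacobi symbol, continued fractions

## 1. Introduction

Let $F$ and $G$ be complex polynomials of degree at most $n$ and 1-norm at most $2^\tau$, and write $\mathrm e(\theta):=e^{2\pi\mathrm i\theta}$. This paper is about computing the sums
$$y_c:=\sum_{\substack{0<a<c\\ \gcd(a,c)=1}}F(\mathrm e(a/c))\,G(\mathrm e(\bar a/c)),\qquad n<c\le 2n, \tag{1}$$
with absolute error at most $2^{-L}$, where $\bar a$ is the inverse of $a$ modulo $c$. As in Kobel and Sagraloff [15], the coefficients come from an oracle, and an approximation costs as much as reading it. The basic example is $F=x^m$ and $G=x^{m'}$, for which $y_c$ is the Kloosterman sum $S(m,m';c)$.

The direct approach evaluates $F$ and $G$ at all *Farey points* $\mathrm e(a/c)$ and adds up the products. Kirrinnis [14] and Kobel and Sagraloff [15] proved that approximate multipoint evaluation has soft-linear bit complexity once the precision dominates the degree. Moroz [18] removed that condition for points in the unit disk. The direct approach therefore costs $\tilde O(n^2(L+\tau))$ bit operations, where $\tilde O(\cdot)$ hides polylogarithmic factors. No improvement of the evaluation step can reduce the exponent, because there are $\Theta(n^2)$ points.

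We show that $\tilde O(n^{3/2}(L+\tau)^3)$ bit operations suffice (Theorem 9). The algorithm evaluates $F$, $G$ and their derivatives at only $\tilde O(n)$ Farey points, and it never enumerates the terms of (1).

Previous work on the computation of Kloosterman sums is scarce. The problem appears in Shparlinski's list [20, Problem 3.45]; see also the discussion in [3]. Composite moduli reduce to prime powers, and one fast Fourier transform yields $S(m,1;p)$ for all $m$ and a single prime $p$. Neither fact helps if $m$ and $m'$ are fixed and the prime varies. This is the setting of Katz's horizontal Sato–Tate conjecture [12] and of experiments such as [1]. The classical methods that we know from the literature spend $p^{1-o(1)}$ operations on each prime, and hence $n^{2-o(1)}$ on the table. Bruin [3] gave a quantum algorithm for a single sum. Its cost is soft-linear in $\sqrt p$ and linear in the reciprocal of the error in $S(m,m';p)/\sqrt p$. Amortization over primes is known from Harvey's work on point counting [9], which recovers small integers from congruences. A Kloosterman sum lies in a cyclotomic field whose degree grows with $p$, and we proceed differently.

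Our approach has two steps. First, we cut the continued fraction of $a/c$ near its middle. This writes $c$ as an inner product $\langle v,w\rangle$ of two vectors in $\mathbb Z^2$. Up to an explicit correction of size $O(1/c)$, the first half determines $a/c$ and the second half determines $\pm\bar a/c$. After Taylor expansion, it remains to compute a few polynomials
$$R(x)=\sum_{v,w}f_v\,g_w\,x^{\langle v,w\rangle}$$
of degree $O(n)$, where $v$ and $w$ each run through $O(n)$ vectors. Second, we compute $R$ by evaluation and interpolation. For a prime $p$, the values of $R$ at all $p$-th roots of unity cost only $\tilde O(n+p^2)$ operations together. The primes up to about $\sqrt n$ already supply enough nodes, and this gives the exponent $3/2$.

Several ingredients are classical. The cut is due to Heilbronn [10]. Bourgain and Kontorovich [2] use this kind of bilinear structure to *estimate* generating functions near Farey points, and their work is the closest in spirit to ours. Reducing evaluation points modulo small primes and reading the values from a Fourier table is an idea of Kedlaya and Umans [13]. Our computation modulo $p$ combines the finite Radon transform [16] with Rader's reindexing [19]. Residues modulo $x^p-1$ are a standard tool in sparse interpolation [6]. To our knowledge, the resulting algorithm for $R$ (Theorem 6), the reduction of (1) to it, and the complexity bounds below are new.

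We give three applications. Section 3.1 treats tables of Kloosterman sums. Section 3.2 gives a subquadratic transform for the matrix of Jacobi symbols and applies it to quadratic twists of an elliptic curve. Section 3.3 counts, for every denominator, the fractions with bounded partial quotients. The bounds are asymptotic, and we have not implemented the algorithms.

## 2. Approximate Summation over Farey Points

For the applications, we allow unequal degrees and a weight. Let $n,M,L,\tau\ge1$ be integers with $M\ge n$, and put $M':=n^2/M$. Let
$$F(x)=\sum_{|m|\le M}F_mx^m,\qquad G(x)=\sum_{|m|\le M'}G_mx^m$$
be Laurent polynomials with $\|F\|_1,\|G\|_1\le2^\tau$. Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients. Logarithms are to base 2.

Every reduced fraction $a/c\in(0,1)$ has a unique expansion $a/c=[0;k_1,\dots,k_r]$ with positive integers $k_j$ and $k_r\ge2$. We call $(k_1,\dots,k_r)$ its *quotient sequence*. The quotient sequence of $0/1$ is empty.

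**Definition 1 (Finite-state weight).** Consider an automaton with a fixed finite set of states, one of which is initial. It reads positive integers $k$, and its transitions are computable in time polynomial in the length of $k$. Each state carries an output in $\{-1,0,1\}$. Let $\Omega_s(a/c)$ be the output reached from state $s$ after reading the quotient sequence of $a/c$. For the initial state $s$, we call $\Omega:=\Omega_s$ a *finite-state weight*.

Our goal is to approximate
$$y_c:=\sum_{\substack{0<a<c\\ \gcd(a,c)=1}}\Omega(a/c)\,F(\mathrm e(a/c))\,G(\mathrm e(\bar a/c)),\qquad n<c\le2n. \tag{2}$$
The choice $\Omega=1$ and $M=n$ gives (1).

**Algorithm 2 (Summation over Farey points).** The quantities used here are defined in the next three subsections.

1. List the possible first halves (*heads*) and second halves (*tails*) of the quotient sequences. Arrange them in $O(\log^2 2n)$ groups such that each head in a group combines with each tail in that group.
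2. By approximate multipoint evaluation, compute Taylor coefficients of $F$ at one Farey point per head and of $G$ at one Farey point per tail. They yield the weights (7).
3. For each group and each pair of Taylor indices, compute the pairing polynomial $R$ of these weights. Do this first modulo $x^p-1$ for small primes $p$, and then by Chinese remaindering.
4. Obtain $y_c$ as the linear combination (8) of the coefficients of $x^c$ in these polynomials.

All numerical evaluations rely on the following result, whose proof is a reduction to [15, Theorem 9].

**Theorem 3** (Moroz [18, Theorem 2]). *Let $f\in\mathbb C[x]$ have degree $d$ and $\|f\|_1\le2^\tau$. Its values at $d$ points of the unit disk can be computed with absolute error at most $2^{-\ell}$ in $\tilde O(d(\ell+\tau))$ bit operations.*

We apply it at points $\mathrm e(\theta)$ with rational $\theta$. It suffices to know these to $\ell+\tau+\log d+O(1)$ bits, rounded towards the origin, which takes soft-linear time per point. A Laurent polynomial is first multiplied by a power of $x$. For $N$ points, the cost is $\tilde O((d+N)(\ell+\tau))$.

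### 2.1. Fast Computation of Pairing Polynomials

**Definition 4 (Pairing polynomial).** Let $V$ and $W$ be finite lists of vectors in $\{0,\dots,D\}^2$, possibly with repetitions, such that
$$\langle v,w\rangle:=v_1w_1+v_2w_2<D\qquad\text{for all } v\in V,\ w\in W.$$
Given weights $f_v$ and $g_w$, their *pairing polynomial* is
$$R(x):=\sum_{v\in V}\sum_{w\in W}f_v\,g_w\,x^{\langle v,w\rangle}.$$

In this subsection, $N:=|V|+|W|$, and the weights are Gaussian integers with $\sum_v|f_v|\le2^b$ and $\sum_w|g_w|\le2^b$, where $b\ge1$. Polylogarithmic factors in $D$ are absorbed in $\tilde O(\cdot)$.

**Lemma 5.** *For a prime $p$, the polynomial $R\bmod(x^p-1)$ can be computed exactly with $\tilde O((N+p^2)b)$ bit operations.*

*Proof.* For $\xi\in\mathbb F_p^2$, let $f(\xi)$ be the sum of all $f_v$ with $v\equiv\xi\pmod p$, and define $g(\xi)$ in the same way. Both tables are obtained by sorting. Put $\zeta:=\mathrm e(1/p)$ and
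$$\hat g(\xi):=\sum_{\eta\in\mathbb F_p^2}g(\eta)\,\zeta^{\xi_1\eta_1+\xi_2\eta_2}.$$
We compute $\hat g$ in two passes, one for each coordinate. Each pass evaluates $p$ polynomials of degree less than $p$ at the $p$-th roots of unity. We allow an error of $2^{-b-4}/p$ in the first pass and of $2^{-b-4}$ in the second. This yields dyadic approximations of all $\hat g(\xi)$ with error at most $2^{-b-3}$. By Theorem 3, the cost is $\tilde O(p^2b)$.

For every $k\in\mathbb F_p$, we have
$$R(\zeta^k)=\sum_{\xi\in\mathbb F_p^2}f(\xi)\,\hat g(k\xi).$$
For $k=0$, we evaluate this sum directly. For the other $k$, let $\rho$ be a primitive root modulo $p$, found by exhaustive search. Let $\Xi$ consist of $(0,1)$ and the $p$ vectors $(1,\xi_2)$. Every nonzero vector is uniquely of the form $\rho^i\xi$ with $\xi\in\Xi$ and $0\le i\le p-2$. Hence
$$R(\zeta^{\rho^j})=f(0)\hat g(0)+\sum_{\xi\in\Xi}\ \sum_{i=0}^{p-2}f(\rho^i\xi)\,\hat g(\rho^{i+j}\xi).$$
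The inner sum is the coefficient of $z^j$ in
$$\Big(\sum_{i=0}^{p-2} f(\rho^i\xi)z^{p-1-i}\Big)\Big(\sum_{i=0}^{p-2}\hat g(\rho^i\xi)z^i\Big)\bmod(z^{p-1}-1).$$
Thus $p+1$ multiplications of polynomials of degree less than $p$ give all remaining values. We carry them out exactly on the approximations of $\hat g$, at a total cost of $\tilde O(p^2b)$. Since $\sum_\xi|f(\xi)|\le2^b$, each $R(\zeta^k)$ is obtained with error at most $1/8$.

The coefficient of $x^j$ in $R\bmod(x^p-1)$ is $\frac1p\sum_kR(\zeta^k)\zeta^{-jk}$. One more application of Theorem 3 gives all these numbers with error at most $1/4$. They are Gaussian integers, so rounding recovers them. □

The lemma produces $p$ values of $R$ at an amortized cost of about $N/p+p$ each. We should therefore use many small primes. For the final step, the bound for numerical interpolation in [15, Theorem 10] would be quadratic in $D$. As the residues are exact, we can interpolate over finite fields instead.

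**Theorem 6.** *The pairing polynomial $R$ can be computed exactly with $\tilde O(\sqrt D\,(N+D)\,b)$ bit operations.*

*Proof.* Let $B$ be the least integer with $\sum_{p\le B}(p-1)\ge D$, where $p$ runs through the primes. Chebyshev's estimates give $B=O(\sqrt{D\log 2D})$, and the sum is less than $D+B$. We apply Lemma 5 to every prime $p\le B$. This costs
$$\tilde O(B(N+B^2)b)=\tilde O(\sqrt D\,(N+D)\,b).$$
By subtracting the top coefficient from the others, we obtain $R\bmod\Phi_p$, where $\Phi_p:=1+x+\dots+x^{p-1}$.

The polynomials $\Phi_p$ are pairwise coprime modulo every prime $\ell$. Indeed, for $p\ne p'$, a common root in $\overline{\mathbb F}_\ell$ satisfies $x^p=x^{p'}=1$ and thus equals $1$. But $\Phi_p(1)=p$ and $\Phi_{p'}(1)=p'$ cannot both vanish modulo $\ell$.

The product of the $\Phi_p$ has degree at least $D>\deg R$. We treat the real and imaginary parts of $R$ separately. Fast Chinese remaindering in $\mathbb F_\ell[x]$ recovers each of them modulo $\ell$ with $\tilde O(D)$ field operations [7, Section 10.3]. The coefficients of $R$ have modulus at most $2^{2b}$, so the first $2b+2$ primes $\ell$ determine them. Reducing the $O(D)$ input integers modulo these primes and reconstructing the output integers takes $\tilde O(Db)$ bit operations, again by [7, Section 10.3]. □

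### 2.2. Cutting Continued Fractions

Let $a/c\in(0,1)$ be reduced, with quotient sequence $(k_1,\dots,k_r)$. Its convergents $p_j/q_j$ and remainders $t_j$ are given by
$$(p_{-1},q_{-1},t_{-1})=(1,0,c),\qquad(p_0,q_0,t_0)=(0,1,a),$$
$$p_j=k_jp_{j-1}+p_{j-2},\qquad q_j=k_jq_{j-1}+q_{j-2},\qquad t_j=t_{j-2}-k_jt_{j-1}.$$
The $q_j$ are nondecreasing, and the $t_j$ decrease strictly to $t_{r-1}=1$ and $t_r=0$. Induction on $j$ shows that
$$aq_j-cp_j=(-1)^jt_j\quad(-1\le j\le r),\qquad c=q_jt_{j-1}+q_{j-1}t_j\quad(0\le j\le r). \tag{3}$$

A *head* is a finite, possibly empty, sequence $u=(k_1,\dots,k_j)$ of positive integers. It determines the numbers
$$P:=p_j,\qquad Q:=q_j,\qquad q:=q_{j-1},\qquad\sigma:=(-1)^j.$$
A *tail* is a pair $w=(T,t)$ of coprime integers with $T>t\ge0$. We write $\bar t$ for the inverse of $t$ modulo $T$, with $\bar t=0$ if $T=1$. *Cutting* $a/c$ at an index $j\in\{0,\dots,r\}$ produces the head $(k_1,\dots,k_j)$ and the tail $(t_{j-1},t_j)$. The quotient sequence of $t/T$ is then $(k_{j+1},\dots,k_r)$.

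**Lemma 7.** *Every cut of $a/c$ satisfies*
$$c=QT+qt,\qquad\frac ac=\frac PQ+\frac{\sigma t}{cQ},\qquad\frac{\bar a}c\equiv\frac{\sigma\bar t}T-\frac{\sigma q}{cT}\pmod1. \tag{4}$$

*Proof.* The first two identities are (3). Moreover, (3) gives $aQ\equiv\sigma t$ and $aq\equiv-\sigma T$ modulo $c$. Choose an integer $z$ with $\bar tt+zT=1$. Then
$$a\cdot\sigma(\bar tQ-zq)\equiv\bar tt+zT=1\pmod c,$$
so $\bar a\equiv\sigma(\bar tQ-zq)\pmod c$. Finally,
$$T(\bar tQ-zq)=\bar t(c-qt)-zTq=\bar tc-q.$$
Division by $cT$ gives the third identity. □

We need a cut that makes both correction terms in (4) small. In addition, the rule that selects it must not couple heads and tails too tightly. Both aims are met by comparing only bit lengths.

Let $\kappa\ge0$ be the integer with
$$M/n\le2^\kappa<2M/n. \tag{5}$$
For integers $\alpha,\beta\ge0$ with $2^{\alpha+\beta}\le2n$, define
$$\begin{aligned}
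H_{\alpha\beta}&:=\{\text{heads with } 2^\alpha\le Q<2^{\alpha+1}\text{ and } q<2^{\beta+\kappa}\},\\
W_{\alpha\beta}&:=\{\text{tails with } 2^\beta\le T<2^{\beta+1}\text{ and } t<2^{\alpha-\kappa+1}\}.
\end{aligned} \tag{6}$$
For $\beta=0$, the only tail is $(1,0)$. In this case, we keep in $H_{\alpha0}$ only the nonempty heads whose last entry is at least 2.

**Lemma 8.** *(a) Let $2\le c\le2n$. Every reduced fraction $a/c\in(0,1)$ has exactly one cut that lies in one of the sets $H_{\alpha\beta}\times W_{\alpha\beta}$. This gives a bijection between these fractions and the pairs in $\bigcup_{\alpha,\beta}H_{\alpha\beta}\times W_{\alpha\beta}$ with $QT+qt=c$.*

*(b) We have $|H_{\alpha\beta}|\le8M$ and $|W_{\alpha\beta}|\le4n$, and both sets can be listed with $\tilde O(M)$ bit operations. Every pair in $H_{\alpha\beta}\times W_{\alpha\beta}$ satisfies $QT+qt<16n$.*

*Proof.* (a) For $0\le j\le r$, consider the condition
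$$C_j:\quad t_j<2^{\lfloor\log q_j\rfloor-\kappa+1}.$$
By monotonicity of $q_j$ and $t_j$, the condition $C_j$ implies $C_{j+1}$. Also, $C_r$ holds because $t_r=0$.

Now cut at $j$, and put $\alpha:=\lfloor\log Q\rfloor$ and $\beta:=\lfloor\log T\rfloor$. Then $2^{\alpha+\beta}\le QT\le c\le2n$. The inequality $t<2^{\alpha-\kappa+1}$ is exactly $C_j$. For $j\ge1$, the condition $C_{j-1}$ fails if and only if $\beta\ge\lfloor\log q\rfloor-\kappa+1$, that is, if and only if $q<2^{\beta+\kappa}$. For $j=0$, the last inequality holds because $q=0$. If $\beta=0$, then $j=r$, and the head ends in $k_r\ge2$. Hence the cut lies in $H_{\alpha\beta}\times W_{\alpha\beta}$ precisely when $j$ is the first index at which $C_j$ holds.

Conversely, let $(u,w)\in H_{\alpha\beta}\times W_{\alpha\beta}$. Append the quotient sequence of $t/T$ to $u$. The result is nonempty and ends in an entry of at least 2, so it is the quotient sequence of a unique reduced fraction in $(0,1)$. Its remainders are determined by running their recurrence backwards from $t_r=0$ and $t_{r-1}=1$. Therefore, cutting after $u$ returns $(u,w)$, and the denominator is $QT+qt$ by (4). The two constructions are inverse to each other.

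(b) By (5), at most $2^{\alpha+\beta+\kappa}\le4M$ pairs $(Q,q)$ satisfy (6). The value $q=0$ belongs only to the empty head. Any other head satisfies $Q/q=[k_j;k_{j-1},\dots,k_1]$. A rational number has at most two such expansions, and the Euclidean algorithm finds them. The number of tails is at most $2^\beta2^{\alpha+1}\le4n$. Finally, $q\le Q$ and $t<T$ imply $QT+qt<2QT<2^{\alpha+\beta+3}\le16n$. □

### 2.3. Summation over Farey Points: Complexity Analysis

We now combine the two preceding subsections. The corrections in (4) depend on the head, on the tail and on $c$, but each is a product of three separate factors. The factor that depends on $c$ can be applied after the pairing polynomials have been computed.

**Theorem 9.** *Let $\Omega$ be a finite-state weight, and let $n,M,L,\tau\ge1$ be integers with $M\ge n$. Let $F$ and $G$ be Laurent polynomials of 1-norm at most $2^\tau$ whose exponents are bounded in absolute value by $M$ and $n^2/M$, respectively. Then the sums $y_c$ in (2) can be computed for all $n<c\le2n$, with absolute error at most $2^{-L}$, by a deterministic algorithm with*
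$$\tilde O\big(M\sqrt n\,(L+\tau)^3\big)$$
*bit operations. For $M=n$, this is $\tilde O(n^{3/2}(L+\tau)^3)$.*

*Proof.* After dividing $F$ and $G$ by $2^\tau$ and replacing $L$ by $L+2\tau$, we may assume $\|F\|_1,\|G\|_1\le1$.

*Groups.* Split each $H_{\alpha\beta}$ according to the sign $\sigma$ and the state $s$ that the automaton reaches on the head. A *group* consists of one of these parts together with $W_{\alpha\beta}$. There are $O(\log^2 2n)$ groups. If the cut of $a/c$ from Lemma 8 lies in the group $(\alpha,\beta,\sigma,s)$, then $\Omega(a/c)=\Omega_s(t/T)$.

*Separation of variables.* For integers $\mu,\nu\ge0$, put
$$F^{[\mu]}(x):=\sum_mF_m\,(m/M)^\mu x^m,\qquad G^{[\nu]}(x):=\sum_mG_m\,(m/M')^\nu x^m,$$
with $0^0=1$. These Laurent polynomials have 1-norm at most 1. By (4) and the exponential series,
$$\begin{aligned}
F(\mathrm e(a/c))&=\sum_{\mu\ge0}\frac{F^{[\mu]}(\mathrm e(P/Q))}{\mu!}\Big(\frac{2\pi\mathrm i\sigma Mt}{cQ}\Big)^{\mu},\\
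G(\mathrm e(\bar a/c))&=\sum_{\nu\ge0}\frac{G^{[\nu]}(\mathrm e(\sigma\bar t/T))}{\nu!}\Big(\frac{-2\pi\mathrm i\sigma M'q}{cT}\Big)^{\nu}.
\end{aligned}$$
For the heads $u$ and tails $w$ of a group, define
$$\begin{aligned}
f_{\mu\nu}(u)&:=F^{[\mu]}(\mathrm e(P/Q))\,\Big(\frac{2^\alpha}Q\Big)^{\mu}\Big(\frac{M'q}{2^{\beta+1}n}\Big)^{\nu},\\
g_{\mu\nu}(w)&:=\Omega_s(t/T)\,G^{[\nu]}(\mathrm e(\sigma\bar t/T))\,\Big(\frac{Mt}{2^{\alpha+1}n}\Big)^{\mu}\Big(\frac{2^\beta}T\Big)^{\nu},\\
h_{\mu\nu}(c)&:=\frac{(-1)^\nu}{\mu!\,\nu!}\Big(\frac{4\pi\mathrm i\sigma n}c\Big)^{\mu+\nu}.
\end{aligned} \tag{7}$$
The term of (2) that belongs to $a$ then equals $\sum_{\mu,\nu}h_{\mu\nu}(c)f_{\mu\nu}(u)g_{\mu\nu}(w)$.

By (5), we have $M/n\le2^\kappa$ and $M'/n=n/M<2^{1-\kappa}$. Together with (6), this shows that the four fractions raised to powers in $f_{\mu\nu}$ and $g_{\mu\nu}$ lie in $[0,1]$. Hence, for $c>n$,
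$$|f_{\mu\nu}(u)|\le1,\qquad|g_{\mu\nu}(w)|\le1,\qquad|h_{\mu\nu}(c)|\le\frac{(4\pi)^{\mu+\nu}}{\mu!\,\nu!}.$$

Let $R_{\mu\nu}$ be the pairing polynomial of the vectors $(Q,q)$ with weights $f_{\mu\nu}(u)$ and the vectors $(T,t)$ with weights $g_{\mu\nu}(w)$. Write $[x^c]R_{\mu\nu}$ for its coefficient of $x^c$. Lemma 8(a) yields
$$y_c=\sum_{\text{groups}}\ \sum_{\mu,\nu\ge0}h_{\mu\nu}(c)\,[x^c]R_{\mu\nu}. \tag{8}$$

*Precision.* Put $K:=L+\lceil\log n\rceil+60$. We keep only the terms with $\mu,\nu<K$, and we replace all $f_{\mu\nu}(u)$ and $g_{\mu\nu}(w)$ by elements of $2^{-K-2}\mathbb Z[\mathrm i]$ at distance at most $2^{-K}$.

Since $\sum_{\mu\ge K}(4\pi)^\mu/\mu!\le2^{-K}e^{8\pi}$, the truncation changes the contribution of one pair $(u,w)$ by at most $2e^{12\pi}2^{-K}<2^{56-K}$. The rounding changes it by at most $3e^{8\pi}2^{-K}<2^{38-K}$. Fewer than $2n$ pairs contribute to a given $c$, so the total error is at most
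$$2n\cdot2^{57-K}\le2^{-L-2}.$$
The pairing polynomials of the rounded weights will be computed exactly. Their coefficients of $x^c$ have modulus at most $8n$. Thus $O(K)$ bits of working precision suffice to evaluate the truncated sum (8) with a further error of at most $2^{-L-2}$.

*Cost.* Fix a group and a pair $(\mu,\nu)$. By Lemma 8(b), there are $O(M)$ heads and tails. Each has a quotient sequence of length $O(\log 2n)$ with entries of size $O(n)$, so running the automaton costs $\tilde O(M)$. Since $M'\le M$, Theorem 3 gives all rounded weights with $\tilde O(MK)$ bit operations. We scale them by $2^{K+2}$ and apply Theorem 6 with
$$D=16n,\qquad N=O(M),\qquad b=K+O(\log 2M).$$
This costs $\tilde O(M\sqrt nK)$. Adding the result into (8) costs $\tilde O(nK)$. There are $K^2$ pairs $(\mu,\nu)$ and $O(\log^2 2n)$ groups, so the total is $\tilde O(M\sqrt nK^3)$. □

## 3. Applications

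### 3.1. Tables of Kloosterman Sums

For integers $m,m'$ and $c\ge1$, the Kloosterman sum is
$$S(m,m';c)=\sum_{a\in(\mathbb Z/c\mathbb Z)^\times}\mathrm e\Big(\frac{ma+m'\bar a}c\Big).$$
We want its value for all $c\le n$. Suppose that $|m|,|m'|\le n$ and $|mm'|\le n^{3/2}$. The sum is symmetric in $m$ and $m'$, so we may assume $|m|\ge|m'|$.

Put $Y_0:=\lceil n^{3/4}\rceil$. For $c\le Y_0$, we add up the terms directly, at a total cost of $\tilde O(n^{3/2}L)$. The other moduli lie in ranges $(Y,2Y]$ with $Y=2^iY_0<n$. For such a range, let $M:=\max(|m|,Y)\le n$. Then $|m'|\le Y^2/M$. Indeed, if $M=Y$, this follows from $|m'|\le|m|\le Y$. If $M=|m|$, it follows from $|mm'|\le n^{3/2}\le Y^2$.

Theorem 9 therefore applies with $Y$ in place of $n$ and with $F=x^m$, $G=x^{m'}$ and $\Omega=1$. It costs $\tilde O(n\sqrt YL^3)$ bit operations. Summing over $Y$ proves our main application.

**Theorem 10.** *Let $m,m'$ be integers with $|m|,|m'|\le n$ and $|mm'|\le n^{3/2}$, and let $L\ge1$. The Kloosterman sums $S(m,m';c)$ can be computed for all $c\le n$, with absolute error at most $2^{-L}$, by a deterministic algorithm with $\tilde O(n^{3/2}L^3)$ bit operations. In particular, the amortized cost per prime $p\le n$ is $\tilde O(\sqrt n\,L^3)$.*

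*Remark* 11. On the range $n<c\le2n$, no condition on the product $mm'$ is needed. There, Theorem 9 computes any bilinear combination
$$\sum_{|m|,|m'|\le n}F_m\,G_{m'}\,S(m,m';c)$$
with $\tilde O(n^{3/2}(L+\tau)^3)$ bit operations.

### 3.2. A Fast Jacobi Symbol Transform

Given integers $f_1,\dots,f_M$ and $n\le M$, we next compute
$$J_c:=\sum_{m=1}^Mf_m\Big(\frac mc\Big)\qquad\text{for all odd }c\le n,$$
where $\big(\frac mc\big)$ is the Jacobi symbol. Direct summation takes about $Mn$ operations. Periodicity gives large savings when one of the two ranges is much shorter than the other, but not when $M=n$.

It is known that the Jacobi symbol can be read off the Euclidean quotients with a bounded amount of memory; see Möller [17], who builds on work of Schönhage. We prove the form that we need in Appendix A.1.

**Lemma 12.** *The function that equals $\big(\frac ac\big)$ for odd $c$ and $0$ for even $c$ is a finite-state weight.*

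Let $c>1$ be odd and square-free. Then $\big(\frac\cdot c\big)$ is a primitive character modulo $c$, and Gauss's formula states that, for every integer $m$,
$$\sum_{a\bmod c}\Big(\frac ac\Big)\mathrm e(ma/c)=\Big(\frac mc\Big)\,\varepsilon_c\sqrt c.$$
Here $\varepsilon_c=1$ if $c\equiv1\pmod4$, and $\varepsilon_c=\mathrm i$ otherwise. With $F=\sum f_mx^m$, $G=1$ and the weight of Lemma 12, we obtain $y_c=\varepsilon_c\sqrt c\,J_c$.

Assume first that all $f_m$ are 0 or 1. We apply Theorem 9 with $L=2$ and $\tau=\lceil\log 2M\rceil$ to the ranges $(Y,2Y]$, where $Y<n$ is a power of two. Dividing by $\varepsilon_c\sqrt c$ and rounding gives $J_c$ for all odd square-free $c$ with $1<c\le n$, and $J_1$ is a plain sum. The cost is $\tilde O(M\sqrt n)$. For integers with $|f_m|<2^b$, we treat each binary digit and each sign separately, which multiplies the cost by $2b$.

A general odd $c$ has the form $c_0k^2$ with $c_0$ square-free. The symbol $\big(\frac mc\big)$ equals $\big(\frac m{c_0}\big)$ if $\gcd(m,k)=1$, and it vanishes otherwise. With the Möbius function $\mu$, this gives
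$$J_c=\sum_{d\mid k}\mu(d)\Big(\frac d{c_0}\Big)\sum_{m\le M/d}f_{dm}\Big(\frac m{c_0}\Big).$$
For each $d\le\sqrt n$, the inner sums are needed only for odd square-free $c_0\le n/d^2$. They cost $\tilde O(M\sqrt n\,b/d^2)$ bit operations by the case already treated. Summation over $d$ yields the following result.

**Theorem 13.** *Let $n\le M$, and let $f_1,\dots,f_M$ be integers of absolute value less than $2^b$. The sums $\sum_{m\le M}f_m\big(\frac mc\big)$ can be computed exactly for all odd $c\le n$ with $\tilde O(M\sqrt n\,b)$ bit operations. For $M=n$, this is $\tilde O(n^{3/2}b)$.*

Sums of this shape occur in tables of quadratic twists. For an elliptic curve, the standard series for the twist of discriminant $\pm c$ has about $c$ significant terms, so a table up to $n$ takes quadratic time. Central *values* can be tabulated much faster through modular forms of weight $3/2$; see, for example, [8]. For central *derivatives*, Heegner points give a fast numerical test for vanishing [5]. Theorem 13 gives the derivatives themselves. The proof is in Appendix A.2.

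**Corollary 14.** *Fix an elliptic curve $E/\mathbb Q$ of conductor $N_E$. For odd square-free $c$ coprime to $N_E$, let $E_c$ be its twist by $(-1)^{(c-1)/2}c$. The derivatives $L'(E_c,1)$ can be computed with absolute error at most $2^{-\ell}$, for all such $c\le n$ for which $E_c$ has root number $-1$, with $\tilde O(n^{3/2})\,\ell^{O(1)}$ bit operations.*

### 3.3. Fractions with Bounded Partial Quotients

Let $Z_A(c)$ be the number of reduced fractions $a/c\in(0,1)$ whose quotient sequence has no entry larger than $A$. Zaremba's conjecture concerns the positivity of these numbers; see [2]. By a theorem of Hensley [11], there are $\Theta(n^{2\delta_A})$ such fractions with denominator at most $n$. Here $\delta_A$ is the Hausdorff dimension of the corresponding Cantor set, with $\delta_5>0.83$ and $\delta_A\to1$ as $A\to\infty$. For $A\ge5$, enumeration therefore takes $\Omega(n^{1.66})$ steps.

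An automaton with two states checks whether an entry exceeds $A$. We use it in Theorem 9 with $F=G=1$ and $L=2$, on each dyadic range, and round the results.

**Theorem 15.** *For every fixed $A$, the numbers $Z_A(c)$ can be computed exactly for all $c\le n$ with $\tilde O(n^{3/2})$ bit operations.*

## A. Appendix

### A.1. Proof of Lemma 12

For coprime integers $x\ge0$ and $y\ge1$, define $\chi(x,y):=\big(\frac xy\big)$ if $y$ is odd, and $\chi(x,y):=\big(\frac yx\big)$ if $y$ is even. After $j$ quotients, the state of the automaton is
$$\big(j\bmod2,\ q_{j-1}\bmod8,\ q_j\bmod8,\ \chi(q_{j-1},q_j)\big).$$
The initial state is $(0,0,1,1)$. Reading $k$ replaces $(x,y)=(q_{j-1},q_j)$ by $(y,z)$, where $z=ky+x$. We must show that $\chi(y,z)/\chi(x,y)$ depends only on $x$, $y$ and $z$ modulo 8.

1. Let $y$ be odd. Then $\big(\frac zy\big)=\big(\frac xy\big)=\chi(x,y)$. If $z$ is even, the ratio is 1. If $z$ is odd, it is $(-1)^{(y-1)(z-1)/4}$ by quadratic reciprocity.

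2. Let $y=2^sy'$ with $s\ge1$ and $y'$ odd. Then $x$ and $z$ are odd, positive and congruent modulo $y$. Reciprocity and $\big(\frac z{y'}\big)=\big(\frac x{y'}\big)$ give
$$\frac{\chi(y,z)}{\chi(x,y)}=\Big(\frac yz\Big)\Big(\frac yx\Big)=\Big(\frac2{xz}\Big)^{s}(-1)^{(y'-1)(z-x)/4}.$$
For $s=1$, this is determined by $x$, $y$ and $z$ modulo 8. For $s\ge2$, we have $z\equiv x\pmod4$, and either $s=2$ or $z\equiv x\pmod8$. The ratio is then 1.

At the end, $q_r=c$, and (3) gives $aq_{r-1}\equiv(-1)^{r-1}\pmod c$. For odd $c$, it follows that
$$\Big(\frac ac\Big)=\Big(\frac{-1}c\Big)^{r-1}\chi(q_{r-1},q_r).$$
This value and the parity of $c$ are functions of the final state. □

### A.2. Proof of Corollary 14

Write $L(E,s)=\sum a_mm^{-s}$. We have $|a_m|\le2m$, and Schoof's algorithm together with a sieve gives $a_1,\dots,a_M$ with $\tilde O(M)$ bit operations. The twist $E_c$ has conductor $N_Ec^2$ and coefficients $a_m\big(\frac mc\big)$. Its root number is that of $E$ multiplied by $\big(\frac{-N_E}c\big)$. If this root number is $-1$, then [4, Section 2.13]
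$$L'(E_c,1)=2\sum_{m\ge1}\frac{a_m}m\Big(\frac mc\Big)\,\mathcal E\Big(\frac{2\pi m}{c\sqrt{N_E}}\Big),\qquad\mathcal E(z):=\int_1^\infty e^{-zu}\,\frac{du}u.$$

The case $c=1$ is computed directly. Consider a range $Y<c\le2Y$, and put $\lambda_m:=2\pi m/(Y\sqrt{N_E})$. For $\operatorname{Re}z>0$, we have $|\mathcal E(z)|\le e^{-\operatorname{Re}z}/\operatorname{Re}z$. On the disk $|z-\frac34|\le\frac12$, the holomorphic function $\mathcal E(\lambda_mz)$ is therefore bounded by $Y\sqrt{N_E}\,e^{-\lambda_m/4}$. Cauchy's estimate gives
$$\mathcal E(\lambda_mz)=\sum_{j\ge0}\gamma_{m,j}\,(2z-\tfrac32)^j,\qquad|\gamma_{m,j}|\le Y\sqrt{N_E}\,e^{-\lambda_m/4}.$$
We need this at $z=Y/c$, where $|2z-\frac32|\le\frac12$. Discarding the terms with $j\ge K$ or $m>M$ changes $L'(E_c,1)$ by
$$O(Y^2)\,\big(2^{-K}+e^{-\lambda_M/4}\big).$$
This is at most $2^{-\ell-1}$ for suitable $K=O(\ell+\log 2Y)$ and $M=O(YK)$ with $M\ge2Y$.

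For $m\le M$, we have $\lambda_m=O(K)$. The coefficients $\gamma_{m,j}$ with $j<K$ can thus be computed to $O(K)$ bits in time $K^{O(1)}$ each. For $j=0$, we use the series of the exponential integral, and for $j\ge1$, the expansion of the derivative $-e^{-\lambda_mz}/z$.

For each $j<K$, we round the numbers $2a_m\gamma_{m,j}/m$ to $O(K)$ bits, scale them to integers and apply Theorem 13. We then multiply the results by $(2Y/c-\frac32)^j$ and add them up. The cost for this range is $\tilde O(Y^{3/2})K^{O(1)}$, and summation over the dyadic ranges proves the claim. □
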